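# Multiple Strip Packing with Logarithmically Many Additional Strips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple Strip Packing (MSP) asks for a packing of rectangles, without rotations, into $k$ strips of width one such that the highest strip is as low as possible. Its best possible approximation ratio is 2, unless $\mathcal P=\mathcal{NP}$. We study what happens when the algorithm may open a few more strips than the optimum. For every fixed $\varepsilon>0$ we obtain ratio $5/4+\varepsilon$ with $O(\log k)$ additional strips in expected polynomial time, and with $O(\log^2k)$ additional strips deterministically. Unless $\mathrm{FPT}=\mathrm W[1]$, no deterministic polynomial-time algorithm has a ratio below $5/4$, even with $O(k^\theta)$ additional strips for a fixed $\theta<1$. For parallel jobs that need not run on consecutive processors this threshold disappears: $O(\log k)$ additional clusters give ratio $1+\varepsilon$ in expected polynomial time.

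**Key words:** strip packing, scheduling in grids, resource augmentation, additive approximation

## 1 Introduction

An instance of Multiple Strip Packing (MSP) consists of a list $L$ of $n$ rectangles with rational widths and heights in $(0,1]$, and a number $k\le n$. The rectangles must be placed axis-parallel, unrotated and with disjoint interiors into $k$ strips of width one. We write $OPT_k(L)$ for the least possible height of the highest strip.

The problem models a grid of $k$ identical clusters. A rectangle is a job, its height is the running time, and its width is the share of consecutive processors it needs. If the processors need not be consecutive, we obtain Multiple Cluster Scheduling (MCS). There the jobs running on a cluster at any moment only need to have total width at most one.

Both problems have a barrier at ratio 2. It arises because, for equal heights, a better ratio would decide whether a Bin Packing instance fits into $k$ bins. This says little about a large grid whose operator can spare a few clusters. We therefore call an algorithm a *$(\rho,g)$-algorithm* if it uses at most $k+g(k)$ strips or clusters and its height is at most $\rho$ times the optimum for $k$ of them. We ask which ratios are possible when $g(k)$ is much smaller than $k$. In error bounds, $\log x$ means $\log_2(x+1)$, and $O_\varepsilon$ hides constants depending on $\varepsilon$.

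**Known Results.** The lower bound of 2 is due to Zhuk [19]. Ye et al. [18] obtained ratio $2+\varepsilon$. Bougeret et al. [3] reached ratio 2 and gave an asymptotic fully polynomial approximation scheme. They also pointed out that guarantees for non-contiguous jobs do not simply carry over to MSP. Later work improved the running times [13, 7]. The asymptotic schemes lose an additive term of at least the largest height, which may equal the optimum.

The closest result on additional strips is by Bansal and Sviridenko [2]. Their asymptotic scheme for bins of size $1\times(1+\varepsilon)$ gives a $(1+\varepsilon,\ \varepsilon k+O_\varepsilon(1))$-algorithm. Without the extra height there is no such scheme, unless $\mathcal P=\mathcal{NP}$ [1].

For one-dimensional Bin Packing much smaller errors are known. Karmarkar and Karp [14] need $O(\log^2 OPT)$ additional bins, and Hoberg and Rothvoss [11] need $O(\log OPT)$. Constant error [17], and even error $o(\log^*OPT)$ [5], were recently shown to be $\mathcal{NP}$-hard.

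For one strip and pseudo-polynomial time, the results [16, 8] led to the ratio $5/4+\varepsilon$ of Jansen and Rau [12]. It matches the lower bound of Henning et al. [10].

**Our Results.** Let $\varepsilon>0$ be fixed.

- MSP has a $(5/4+\varepsilon,\ O_\varepsilon(\log k))$-algorithm with expected polynomial running time. A deterministic version needs $O_\varepsilon(\log^2k)$ additional strips (Theorem 4).
- Unless $\mathrm{FPT}=\mathrm W[1]$, MSP has no deterministic polynomial-time $(\rho,\ O(k^\theta))$-algorithm with constants $\rho<5/4$ and $\theta<1$ (Theorem 7).
- MCS has a $(1+\varepsilon,\ O_\varepsilon(\log k))$-algorithm with expected polynomial running time (Theorem 5).
- If all widths are multiples of $1/W$, then MSP has a $(1+\varepsilon,\ O_\varepsilon(\log k\log W))$-algorithm with expected running time polynomial in $W$ and the input size (Theorem 6).

Thus, assuming $\mathrm{FPT}\ne\mathrm W[1]$, the number of additional strips needed jumps at ratio $5/4$ from polylogarithmic to almost linear. The last two results show that the jump requires both contiguity and widths of high precision. The bound $O(\log k)$ matches the best known one for Bin Packing, and any $(\rho,o(\log k))$-algorithm with $\rho<2$ would improve on [11]. Our constants and exponents grow very quickly with $1/\varepsilon$, so the algorithms are not meant to be practical.

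Several ingredients come from earlier work. Theorem 1 is a variant of the structure lemma of Jansen and Rau [12], for which we give a short self-contained proof. Its first step, Lemma 1, follows the reordering idea of [16, 8]. The grouping and iterated rounding in Section 3 adapt [14, 15]. The four-row layout in Section 4 is that of Henning et al. [10]. It needs different widths and a different analysis here, because an algorithm can exchange rectangles among many strips and put several copies of one rectangle into the same strip.

**Organisation of the Paper.** Section 2 shows that a quarter of extra height reduces every packing on a fixed grid to a bounded number of shelves. Section 3 turns this into an algorithm and treats the two variants. Section 4 contains the lower bound.

## 2 Packings with few shelves

A *grid packing with $R$ rows* is a packing in $[0,1]\times[0,R]$ in which all heights and $y$-coordinates are integers. Widths are arbitrary. The *type* of a rectangle is its vertical extent $[a,b]$. A *shelf* is a sequence of rectangles of one type placed side by side. A *column* is a vertical line; we ignore the finitely many columns through sides of rectangles. In this section $O(\cdot)$ hides constants that depend only on $q$.

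**Theorem 1.** *For every $q\in\mathbb N$ there is a constant $C$ with the following property. Every finite multiset of rectangles that has a grid packing with $4q$ rows also has one with $5q$ rows that consists of at most $C$ shelves.*

### 2.1 Two lanes

A *lane* is a finite sequence of consecutive intervals, called *pieces*, each having one of $O(1)$ types. A *run* is a maximal sequence of consecutive pieces of one type. To *reorder* an interval $I$ means to permute, in each lane, the pieces contained in $I$. Pieces that stick out of $I$ stay in place. Hence the parts of a subdivision of $I$ can be reordered independently.

We use the following immediate fact.

$(*)$ Let two lanes start at the same point and be sorted by non-decreasing values $\varphi$ and $\psi$. If for every $t$ the set $\{\psi\le t\}$ is no longer than $\{\varphi\le t\}$, then $\varphi\le\psi$ along the whole second lane.

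Whenever we sort by value, we break ties by type.

**Lemma 1.** *Let two lanes cover $I$. Let their pieces have values $\varphi$ and $\psi$ in $\{0,\dots,4q\}$, determined by their types, with $\varphi\le\psi$ on $I$. Then $I$ can be reordered so that $\varphi\le\psi$ still holds and both lanes have $O(1)$ runs in $I$.*

*Proof.* Let $s=\min\psi$ and $t=\max\varphi$ on $I$. We use induction on $t-s$. If $t\le s$, every order is feasible and we sort by type.

Otherwise replace $\varphi$ by $\max(\varphi,s)$ and $\psi$ by $\min(\psi,t)$. The inequality still holds, and it implies the original one in any order. All values now lie in $[s,t]$. Call a point *minimal* if $\psi=s$ there, and *maximal* if $\varphi=t$. Both lanes have value $s$ at a minimal point and value $t$ at a maximal point. Both kinds of points exist.

Cut $I$ at the infimum $x$ and the supremum $x'$ of these points. On the two outer parts we have $\psi>s$ and $\varphi<t$, so induction applies. If $[x,x']$ begins and ends with points of the same kind, cut it once more at a point of the other kind.

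Each of the at most two inner parts is now minimal at one end and maximal at the other. Sort both lanes from the minimal end to the maximal end. A piece that sticks out has the extreme value of its end, so it is already in sorted position. By $(*)$ the inequality is preserved. The recursion has depth $O(1)$ and therefore creates $O(1)$ parts, each with $O(1)$ runs. ∎

### 2.2 Three lanes

Consider a grid packing with $4q$ rows. A rectangle is *tall* if its height exceeds $q$, and *short* otherwise. A tall rectangle of type $[a,b]$ is *lower* if $b\le2q$, *upper* if $a\ge2q$, and *middle* otherwise. A column meets at most one rectangle of each of these three kinds. So each kind forms a lane, where gaps count as pieces of type "empty".

**Lemma 2.** *Consider a set of tall rectangles of this packing whose horizontal extents overlap an interval $I$. Call those that stick out of $I$ pinned. We can move the unpinned ones horizontally within $I$, and lift all upper and some unpinned middle ones by $q$, so that the following holds over $I$. The rectangles do not overlap, every column meets them in the order lower, middle, upper, and each lane has $O(1)$ runs with respect to the original types.*

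*Proof.* Call a middle rectangle *deep* if $a\le q$ and *high* if $b\ge3q$. A deep rectangle shares no column with a lower one, and a high rectangle shares none with an upper one.

The unpinned rectangles that are both deep and high thus have their columns to themselves. Cut out these columns and reinsert them next to the leftmost such rectangle, so that they form one block. No pinned rectangle moves. Afterwards, cut the empty pieces at the $x$-coordinates of all vertical sides.

In each column let $\ell$ be the top of the lower piece, $[a,b]$ the extent of the middle piece, and $u$ the bottom of the upper piece, all before lifting. For empty pieces put $\ell=0$, $a=b=2q$ and $u=4q$. At present $\ell\le a$ and $b\le u$ everywhere. Once the upper rectangles are lifted, we need
$$\ell\le a,\quad b\le u+q\qquad\text{at a middle piece that stays down,}$$
$$\ell\le a+q,\quad b\le u\qquad\text{at a middle piece that is lifted.}$$
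Always $\ell\le2q\le u$. Hence a piece that stays down and is not high only needs $\ell\le a$. A lifted piece that is not deep only needs $b\le u$.

Cut $I$ at the sides of the block and of the at most two pinned middle rectangles. In the block, and in a part covered by one pinned middle rectangle, leave the middle pieces down and sort by type. At most two parts remain. In them no middle piece sticks out and none is both deep and high. We first treat three kinds of subintervals of such a part, each bounded by ends of middle pieces.

*Case A: there is no high piece.* Leave all middle pieces down. Apply Lemma 1 to $\ell\le a$ and sort the upper lane by type.

*Case B: there is no deep piece.* Lift all middle pieces. Apply Lemma 1 to $b\le u$ and sort the lower lane by type.

*Case C: the first middle piece is deep, the last is high, and some high piece precedes some deep piece.* At most two pieces stick out: an upper rectangle $p$ on the left and a lower rectangle $p'$ on the right. A middle piece sharing a column with $p$ lies before the first high piece. One sharing a column with $p'$ lies after the last deep piece. So no piece does both.

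Let $\mathcal U$ consist of the high pieces and the middle pieces sharing a column with $p'$. Let $\mathcal D$ consist of the other middle pieces. Then no piece of $\mathcal D$ is high or shares a column with $p'$. No piece of $\mathcal U$ is deep or shares a column with $p$.

Leave $\mathcal D$ down and place it from the left end by non-decreasing $a$. Place the lower pieces other than $p'$ from the left end by non-decreasing $\ell$. Originally, the pieces of $\mathcal D$ with $a\le t$ lay over such lower pieces with $\ell\le t$. So $(*)$ gives $\ell\le a$ along $\mathcal D$.

Symmetrically, lift $\mathcal U$ and place it from the right end by non-increasing $b$. Place the upper pieces other than $p$ from the right end by non-increasing $u$. This gives $b\le u$ along $\mathcal U$ and settles Case C.

Now take one of the remaining parts, and suppose it has both deep and high pieces. By the symmetry between top and bottom, assume that the first such piece is deep. Cut at its left side and at the right side of the last high piece. The outer intervals fall under Case A. The inner interval falls under Case C, unless all its deep pieces precede all its high pieces. In that event one more cut gives Cases A and B. ∎

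### 2.3 Proof of Theorem 1

**Wide rectangles.** Let $J$ be a large constant depending only on $q$, and let $N_j$ count the rectangles wider than $2^{-j}$. All widths sum to at most $4q$, so
$$\sum_{j=1}^J2^{-j}(N_j+1)\le8q+1.$$
Hence there is a $j\le J$ such that $\eta=2^{-j}$ and $N=N_j$ satisfy
$$\eta\,(N+1)\le(8q+1)/J.\tag{1}$$
Call the $N$ rectangles wider than $\eta$ *wide* and the others *narrow*. We construct a packing with $O(N+1)$ shelves, with hidden constants independent of $J$. By (1), this number is bounded in terms of $q$.

The vertical lines through the sides of the wide rectangles cut the packing into at most $2N+1$ *slabs*. The wide rectangles cut each slab into *channels*. A narrow tall rectangle that crosses a slab boundary is *pinned*; there are at most $6N$ of these.

Lift by $q$ every wide or tall rectangle whose bottom is at least $2q$. This creates no overlap among wide and tall rectangles. In a given slab, let $y_0$ be the highest top of an unlifted wide rectangle, or $0$ if there is none. Let $y_1$ be the lowest original bottom of a lifted wide rectangle, or $4q$ if there is none. The *main channel* $[y_0,y_1]$, which may have height zero, grows to $[y_0,y_1+q]$. Every other channel lay entirely below or entirely above height $2q$. In the latter case we lift all of its content.

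**Tall rectangles.** For the moment we allow short narrow rectangles to be cut into vertical *slices*.

In a channel other than the main one, each column meets at most one tall rectangle. By permuting the columns between the pinned rectangles we sort the unpinned tall rectangles by type. Slices move with their columns. The tall rectangles now form $O(1)$ shelves.

In a main channel, remove the slices and apply Lemma 2 to the tall rectangles in their original positions. Its lifting of the upper rectangles agrees with ours. Push the unpinned lower rectangles to the floor of the channel and the unpinned upper ones to its ceiling. Then let each unpinned middle rectangle drop until it rests on a lower rectangle or on the floor.

Count pinned rectangles as runs of their own. Call a middle rectangle *exceptional* if it spans the boundary between two runs of the lower lane. There are $O(1)$ exceptional rectangles. The others that belong to one middle run and lie over one lower run form a shelf. So the channel has $O(1)$ shelves.

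Call a column *bad* if it meets a pinned or exceptional rectangle. In every other column, the free space of the main channel is a single interval. The bad columns of all slabs have total width $\beta=O(\eta(N+1))$. By (1) we can choose $J$ so that $5q\beta\le1/2$.

**Short rectangles.** In each slab, the vertical lines through the sides of its shelves cut the free space into $O(1)$ boxes. For $h\le q$ let $w_h$ be the total width of the narrow rectangles of height $h$, and put $\xi=1/(2q^2)$. We claim that the boxes can hold, for all $h\le q$ at once, slices of height $h$ and total width $w_h+\xi$.

The slices outside the main channels are already placed. Let $F$ be the area of the removed slices. The additional slices have area at most $\xi q^2=1/2$. The main channels have free area at least $F+q$.

Stack slices greedily in the boxes of the main channels, layer by layer, for as long as a remaining slice fits somewhere. If slices remain, every column of every box has at most $q-1$ free rows. The unused area is then at most $q-1+5q\beta\le q-1/2$. So slices of area at least $F+1/2$ have been placed, and none can remain. This proves the claim.

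In each box, sort the columns by the multiset of slice heights they contain, and stack equal multisets in the same order. The slices now fill $K=O(N+1)$ rectangular slots, each as high as its slices. By (1) we can also assume $K\eta\le\xi$.

Discard the slices and fill the slots of height $h$ by Next Fit with the uncut narrow rectangles of height $h$. If one were left over, every slot would have less than $\eta$ unused width. We would then have packed width greater than $w_h+\xi-K\eta\ge w_h$, which is impossible. So all rectangles are packed, and each slot holds one shelf. Together with the wide and the tall rectangles this gives $O(N+1)$ shelves. ∎

## 3 Algorithms with few additional strips

We use two known tools. The first concerns the configuration LP of one-dimensional Bin Packing, whose columns are the multisets of items of total size at most one.

**Theorem 2 (Hoberg & Rothvoss [11]; Karmarkar & Karp [14]).** *If this LP has value $z$, a packing into $z+O(\log z)$ bins can be found in expected polynomial time. A packing into $OPT+O(\log^2OPT)$ bins can be found in deterministic polynomial time.*

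The second concerns covering programs with implicitly given non-negative columns $P$,
$$\min\sum_Px_P\quad\text{s.t.}\quad\sum_Pa_{iP}x_P\ge1\ \text{ for all }i,\qquad x\ge0.\tag{2}$$
Suppose that for all prices $y\ge0$ and all $\gamma>0$ we can find a column whose price $\sum_iy_ia_{iP}$ is at least $1-\gamma$ times the maximum, in time polynomial in the input and $1/\gamma$. Then a $(1+\gamma)$-approximate solution of (2) with polynomial support can be found in such time as well (see [9, 14]).

### 3.1 A $(5/4+\varepsilon)$-approximation for MSP

Let $1/\varepsilon$ be a multiple of 4. Suppose we know a number $T\ge OPT_k(L)$, and scale the heights so that $T=1$.

**Rounding.** The rectangles narrower than $1/n$ fit side by side into one additional strip, and we remove them.

The total area is at most $k$. So for some $\delta\in\{\varepsilon,\varepsilon^3,\dots,\varepsilon^{2/\varepsilon-1}\}$, the *medium* rectangles, those with height in $(\varepsilon^2\delta,\delta]$, have area at most $\varepsilon k$. Next Fit Decreasing Height packs them into levels of total height at most $2\varepsilon k+\delta$ [4]. As in [3], put each level on the currently lowest of $k$ piles. Every pile has height at most $4\varepsilon$. At the end we place the piles on top of $k$ strips.

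Put $\mu=\varepsilon\delta$ and $R=(1+2\varepsilon)/\mu$, which is a multiple of 4. A row will have height $\mu$. Each *large* rectangle, of height $h>\delta$, becomes an *item* of the same width and of height $\lceil h/\mu\rceil$ rows.

The remaining rectangles have height at most $\varepsilon\mu$ and are called *flat*. Sort them by non-increasing width and stack them by Next Fit into *towers* of height at most $\mu$. Every tower except the last is higher than $(1-\varepsilon)\mu$. The first tower gets an additional strip. Every other tower becomes an item of height one row, as wide as its widest member.

**Lemma 3.** *Program (2) has a solution of value $k$ whose columns are multisets of items that have grid packings with $R$ rows.*

*Proof.* Stretch an optimal packing vertically by the factor $1+2\varepsilon$, so that it lies within $R$ rows. A large rectangle of height $h$ now has height at least $h+2\mu$. It therefore covers $\lceil h/\mu\rceil$ complete rows, where we put its item.

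For $t\in(0,1)$, draw in every row the horizontal line at distance $t\mu$ from its bottom. Whenever this line meets a flat rectangle of tower $j$, put a copy of tower $j+1$, if it exists, into this row at the position of that rectangle. The copy is no wider than the rectangle. So each strip becomes a grid packing.

Average over $t$. This gives weights of total $k$ under which every large item is covered once. A flat rectangle of original height $h$ meets $(1+2\varepsilon)h/\mu$ lines on average. Hence tower $j+1$ is covered at least $(1+2\varepsilon)(1-\varepsilon)\ge1$ times. ∎

**Fractional Packing.** Let $C$ be the constant of Theorem 1 for $q=R/4$. A *configuration* is a grid packing of a multiset of items with $5R/4$ rows and at most $C$ shelves. By Lemma 3 and Theorem 1, program (2) over the configurations has value at most $k$.

**Lemma 4.** *A solution of value at most $k+1$ can be computed in polynomial time.*

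*Proof.* It suffices to solve the pricing problem and then use accuracy $1/k$. Given prices $y$ and accuracy $\gamma$, round all prices down to multiples of $\gamma y_{\max}/(Cn)$. All widths are at least $1/n$, so a configuration has at most $Cn$ items and loses at most $\gamma y_{\max}$. The maximum price is at least $y_{\max}$.

In these units the price of a shelf is an integer of at most $Cn^2/\gamma$. For each height and each such price, the knapsack dynamic program finds a narrowest shelf. Enumerate all sequences of at most $C$ of these shelves, together with their rows. Place each shelf immediately to the right of all earlier shelves that share a row with it, and keep the best sequence that fits into width one.

To see that this is optimal for the rounded prices, list the shelves of a best configuration by their left sides. Replace each by a narrowest shelf of the same height and price. By induction along the list, no shelf then ends further right than the one it replaces. ∎

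**Integral Packing.** We first choose the strips and their shelves, and only then fill the shelves.

For use in Section 3.3, we let every shelf carry a *size* $\omega\le1$, which is a power of two and at least its width. A *group* consists of the shelves of one height and one size. We assume that there are $G$ groups and that the sizes in a configuration sum to at most $C$. At present all sizes are 1 and $G\le5R/4$.

**Lemma 5.** *Let $x$ have value at most $k+1$. In polynomial time we can choose $k+O(CG\log k)$ strips with shelves such that, for every group and every $b$, the number of chosen shelves of the group with width at least $b$ is at least their $x$-weighted number.*

*Proof.* Take $\lfloor x_P\rfloor$ copies of each configuration $P$. Let $z$ be the vector of fractional parts and $Z$ its sum. While $Z>4(G+1)$, do the following.

Give each shelf of each $P$ in the support of $z$ the *mass* $\omega z_P\le1$. Sort each group by non-increasing width and cut it into consecutive blocks of mass in $[4C,4C+1]$, where the last block may be lighter. The total mass is at most $CZ$, so there are at most $Z/4+G$ blocks.

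Compute a basic non-negative solution $z'$, within the support of $z$, of the equations that fix the sum $Z$ and the mass of every block. It has at most $Z/4+G+1\le Z/2$ nonzero entries. Take $\lfloor z'_P\rfloor$ copies of each $P$ and continue with the fractional parts of $z'$. Their sum is at most $Z/2$.

After $O(\log k)$ rounds we discard $z$, whose mass is at most $4C(G+1)$. At most $k+1$ configurations have been taken.

The shelves of width at least $b$ form a prefix of their group. In one round a prefix loses mass only in the block that it cuts, so it loses at most $4C+1$. Hence the total loss of each prefix of a group $\Gamma$ is at most some $\Delta_\Gamma$, where $\sum_\Gamma\Delta_\Gamma=O(CG\log k)$. To make up for it, add $\lceil\Delta_\Gamma\rceil$ strips, each with $1/\omega$ empty shelves of width $\omega$ and of the height of $\Gamma$. ∎

From now on we regard all chosen shelves as empty boxes.

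**Lemma 6.** *Let $N$ shelves of height $h$ be chosen. The items of height $h$ can be packed into these shelves and $O(\log N)$ additional strips in expected polynomial time. With $O(\log^2N)$ additional strips this can be done deterministically.*

*Proof.* Form a Bin Packing instance. An item of width $w$ gets size $w/3$. For each chosen shelf of width $b$ add a *dummy* of size $1-b/3$.

In each group, assign the weighted shelves of $x$ fractionally to the chosen shelves, both in order of non-increasing width, with total weight at most one on each chosen shelf. By Lemma 5, everything is assigned and nothing goes to a narrower shelf. The content of an assigned shelf therefore fits into one bin with the dummy of its target. Complete the weight of each dummy to one by bins that hold this dummy alone. This is an LP solution of value $N$.

By Theorem 2 we find a packing into $N+O(\log N)$ bins, or deterministically into $N+O(\log^2N)$ bins. No two dummies share a bin, and the items packed with a dummy fit into its shelf. Each remaining bin holds items of total width at most 3, which Next Fit puts into at most six strips. ∎

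**Algorithm 3**

1. Let $h_{\max}$ be the largest height. For $T=h_{\max},\,(1+\varepsilon)h_{\max},\,(1+\varepsilon)^2h_{\max},\dots$ run Steps 2 and 3 until both succeed.
2. Scale the heights by $1/T$. Find $\delta$ such that the medium rectangles have area at most $\varepsilon k$, and build the items.
3. Solve (2) with accuracy $1/k$. The step succeeds if the value found is at most $k+1$.
4. Choose strips and shelves by Lemma 5, and fill them by Lemma 6.
5. Replace the items by their rectangles. Add the piles and the two strips set aside during rounding.

**Theorem 4.** *For every fixed $\varepsilon>0$, MSP has a $(5/4+\varepsilon,\ O_\varepsilon(\log k))$-algorithm with expected polynomial running time, and a deterministic polynomial-time $(5/4+\varepsilon,\ O_\varepsilon(\log^2k))$-algorithm.*

*Proof.* Steps 2 and 3 succeed whenever $T\ge OPT_k(L)$, and $h_{\max}\le OPT_k(L)\le nh_{\max}$. So after $O_\varepsilon(\log n)$ trials we stop with $T\le(1+\varepsilon)OPT_k(L)$. Steps 4 and 5 rely only on the success of Steps 2 and 3.

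The numbers $R$, $C$ and $G$ are bounded in terms of $\varepsilon$, and $N=O_\varepsilon(k)$ in Lemma 6. This gives the number of strips. Their height is at most $\left(\frac54(1+2\varepsilon)+4\varepsilon\right)T$. Rescaling $\varepsilon$ completes the proof. ∎

Trying all values of $k$ gives the following statement about two-dimensional Bin Packing.

**Corollary 1.** *For fixed $\varepsilon>0$, rectangles that fit without rotations into $OPT$ unit squares can be packed into $OPT+O_\varepsilon(\log OPT)$ bins of size $1\times(5/4+\varepsilon)$ in expected polynomial time.*

### 3.2 Non-contiguous jobs

**Theorem 5.** *For every fixed $\varepsilon>0$, MCS has a $(1+\varepsilon,\ O_\varepsilon(\log k))$-algorithm with expected polynomial running time.*

*Proof.* Round as before. A configuration now consists of one shelf, possibly empty, for each interval of the $R$ rows, such that the shelves using any one row have total width at most one. This is a feasible schedule with at most $C=R^2$ shelves.

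Apply the proof of Lemma 3 to an optimal schedule. The items put into a row are no wider than jobs that run at a common moment, so their total width is at most one. Collect items with the same rows into one shelf. This shows that (2) has value at most $k$.

In Lemma 4, test a choice of shelves by adding the widths in each row. Lemmas 5 and 6 are unchanged. The makespan is at most $(1+6\varepsilon)T$, and we rescale $\varepsilon$. ∎

### 3.3 Widths of bounded precision

**Theorem 6.** *Let $\varepsilon>0$ be fixed and let all widths be multiples of $1/W$ for a given integer $W$. Then MSP has a $(1+\varepsilon,\ O_\varepsilon(\log k\log W))$-algorithm with expected running time polynomial in $W$ and the input size.*

*Proof.* Let every grid packing of a multiset of items with $R$ rows be a configuration. By Lemma 3, program (2) has value at most $k$.

Pricing is a longest path problem in an acyclic graph with $(W+1)^R$ states. A state records the right end of the occupied part of each row. A transition chooses an item and its rows, places it at the largest right end among these rows if it fits, and earns its price. Every path gives a configuration. Conversely, listing the items of a configuration by their left sides gives a path of the same price.

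Regard each item as a shelf of its own, whose size is its width rounded up to a power of two. The sizes in a configuration sum to at most $C=2R$, and $G=O(R\log W)$. Lemma 5 adds $O_\varepsilon(\log k\log W)$ strips. Each strip has at most $RW$ shelves, so Lemma 6 adds $O_\varepsilon(\log k+\log W)$ more. The height is at most $(1+6\varepsilon)T$, and we rescale $\varepsilon$. ∎

## 4 A lower bound for MSP

We reduce from the following problem. Given $m$ lists of $\nu$ integers $s(i,v)$, decide whether there are $v_1,\dots,v_m\in\{1,\dots,\nu\}$ with $\sum_is(i,v_i)=0$. We call such a choice a *solution*.

This problem is known to be $\mathrm W[1]$-hard with parameter $m$. We recall the reduction from finding a $\kappa$-clique [6] in a graph on $\{1,\dots,N\}$. Give the ordered pairs $(i,j)$ of distinct indices in $\{1,\dots,\kappa\}$ distinct powers $E_{ij}$ of $N$. For each $i$, list the numbers $x\sum_{j\ne i}E_{ij}$ for all vertices $x$. For each $i<j$, list $-xE_{ij}-yE_{ji}$ for all ordered pairs $(x,y)$ of adjacent vertices. Pad the lists to equal length by repetition. A choice sums to zero exactly if the chosen pairs agree with the chosen vertices, which then form a clique.

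### 4.1 The construction

We use strips of integer width $W$ and rectangles of heights $1,\dots,4$. Scaling gives an instance of MSP. The rectangles correspond to the edges of the following acyclic digraph.

| Edge | Range | Tail | Head | Height |
|---|---|---|---|---|
| $S_i$ | $0\le i\le m$ | $(i,0)$ | $(i+1,0)$ | 4 |
| $B_i$ | $1\le i\le m$ | $(i,1)$ | $(i,2)$ | 3 |
| $c_i$ | $1\le i\le m$ | $(i,2)$ | $(i,3)$ | 2 |
| $A_i$ | $1\le i\le m$ | $(i,3)$ | $(i,4)$ | 3 |
| $a_i$ | $1\le i<m$ | $(i,4)$ | $(i,5)$ | 2 |
| $d_i$ | $1\le i<m$ | $(i,5)$ | $(i+1,1)$ | 1 |
| $e_i$ | $1\le i<m$ | $(i,4)$ | $(i,6)$ | 1 |
| $b_i$ | $1\le i<m$ | $(i,6)$ | $(i+1,1)$ | 2 |
| $X_i$ | $1\le i\le m$ | $(i-1,5)$ | $(i,3)$ | 1 |
| $Y_i$ | $1\le i\le m$ | $(i,2)$ | $(i,6)$ | 1 |

We identify $(m+1,0)$ and $(0,5)$ with $(1,1)$, and $(m,6)$ with $(m,4)$. The source is $(0,0)$ and the sink is $(m,4)$. The rows of the intended packing are four paths from source to sink:
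$$\begin{aligned}
\text{row 4: }&S_0\cdots S_m\ B_1\,Y_1\,b_1\ B_2\,Y_2\,b_2\cdots B_m\,Y_m\\
\text{row 3: }&S_0\cdots S_m\ B_1\,c_1\,A_1\,e_1\,b_1\ B_2\cdots B_m\,c_m\,A_m\\
\text{row 2: }&S_0\cdots S_m\ B_1\,c_1\,A_1\,a_1\,d_1\ B_2\cdots B_m\,c_m\,A_m\\
\text{row 1: }&S_0\cdots S_m\ X_1\,A_1\,a_1\ X_2\,A_2\,a_2\cdots X_m\,A_m
\end{aligned}\tag{3}$$
Row 1 will check that a chosen sum is at most zero, and row 4 that it is at least zero. The rectangles $c_i$ will force both rows to make the same choice.

**Nominal widths.** Let $\lambda(z)$ be the number of edges before the vertex $z$ in row 2 or row 3. Every edge increases $\lambda$, and the sink has $\lambda=6m-1$. Give the $7m-1$ vertices distinct numbers $\pi(z)\in\{0,\dots,7m-2\}$, and put
$$D=100m,\qquad\Phi(z)=\lambda(z)D^{7m}+D^{\pi(z)},\qquad W=D\nu\,\big(\Phi(\text{sink})-\Phi(\text{source})\big).$$

Every edge has $\nu$ *variants* $v=1,\dots,\nu$. The *tag* of variant $v$ is $v$ for $X_i$, $Y_i$ and $c_i$. It is $-v$ for $S_1,\dots,S_m$, and $0$ for all other edges. The *nominal width* of a variant is the integer
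$$D\nu\,\big(\Phi(\text{head})-\Phi(\text{tail})\big)+\text{tag}.$$

Fix $v_0,\dots,v_m$ and take variant $v_i$ of every edge with index $i$. In each row of (3) the tags sum to zero, so the row has nominal width $W$. The tags to the left of a rectangle have the same sum in all rows that contain it. So (3) describes a tiling of $[0,W]\times[0,4]$, which we call the *model tiling*.

**Actual widths.** Scale the numbers $s(i,v)$ so that $\sigma=\sum_i\max_v|s(i,v)|$ satisfies $4\sigma<1/(W+1)$. The actual widths arise from the nominal ones by the following changes.

- Variant $v$ of $X_i$ gains $s(i,v)$, and variant $v$ of $Y_i$ loses $s(i,v)$.
- All variants of $c_i$, $d_i$ and $e_i$ lose $4\sigma$.
- The variants $v\ge2$ of $S_0$ lose $\sigma$. Variant 1 of $S_0$ is unchanged and is called the *key*.

The list $L$ contains $t$ copies of every variant of every edge, and $k=t\nu$. We choose $t$ later. The total nominal area is $4Wk$.

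**Lemma 7.** *If there is a solution, then $OPT_k(L)\le4$.*

*Proof.* It suffices to treat $t=1$. Choose $\nu$ tuples $(v_0,\dots,v_m)$ such that each coordinate takes every value once, and such that the tuple with $v_0=1$ carries the solution. Each tuple gets one strip.

Start from its model tiling. Pack rows 1 and 4 with their actual widths, left-justified and without gaps. Every vertical side in these rows moves by at most $2\sigma$. Keep $c_i$, $d_i$ and $e_i$ centred in their nominal places, which leaves a margin of $2\sigma$ on both sides. Two neighbours in row 2 or 3 either include one of these shrunken rectangles or are also neighbours in an outer row. So nothing overlaps.

If $v_0=1$, the outer rows end at $W\pm\sum_is(i,v_i)=W$. Otherwise they end at $W-\sigma\pm\sum_is(i,v_i)\le W$. ∎

### 4.2 Strips without waste

The *boundary* of a multiset of edges assigns to each vertex its in-degree minus its out-degree.

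**Lemma 8.** *A multiset of variants of nominal width at most $W$ has at most $12m$ members. Two such multisets of equal nominal width have the same tag sum and the same boundary.*

*Proof.* Every nominal width is at least $\nu D^{7m+1}/2$, and $W\le6m\nu D^{7m+1}$. This gives the first claim.

The two tag sums differ by a multiple of $D\nu$, and by at most $24m\nu<D\nu$. So they are equal. The difference $\Delta$ of the boundaries then satisfies $\sum_z\Delta(z)\Phi(z)=0$. Hence $\sum_z\Delta(z)D^{\pi(z)}\equiv0\pmod{D^{7m}}$. If $\Delta\ne0$, its nonzero entry with the least $\pi(z)$ is divisible by $D$. This contradicts $|\Delta(z)|\le24m$. ∎

**Lemma 9.** *Let a multiset of variants, with nominal widths and integer $y$-coordinates, tile $[0,W]\times[0,4]$. Then, up to reflection, each row consists of the edges listed for it in (3). Moreover, $X_i$ and $Y_i$ occur in the same variant for every $i$.*

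*Proof.* We first determine the rows. By Lemma 8, each row has the boundary of a path from source to sink. Since the digraph is acyclic, its edges form such a path, although they might be placed in another order. Every such path contains exactly one of $X_i$, $c_i$ and $Y_i$. It contains $B_i$ exactly if it avoids $X_i$, and $A_i$ exactly if it avoids $Y_i$.

A rectangle of height 3 occupies rows 2 and 3 and exactly one outer row. Row 2 contains at most one copy of $B_i$. So some outer row avoids $B_i$ and contains $X_i$. In the same way some outer row contains $Y_i$, and it must be the other one. For $i<m$, a path through $Y_i$ continues with $b_i$ and $B_{i+1}$, so it avoids $X_{i+1}$. Hence one outer row, say row 4, contains all $Y_i$, and row 1 contains all $X_i$.

This determines rows 1 and 4. Row 2 now contains all $A_i$, $B_i$ and $a_i$, and row 3 contains all $A_i$, $B_i$ and $b_i$. This determines their paths as well. Thus every edge is represented by exactly one rectangle, which lies in its intended rows.

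Next we determine the order. Two adjacent rows of (3) differ in a family of vertex-disjoint cycles. Let $r$ be a rectangle common to both rows. Their parts to the left of $r$ have equal width, and hence equal boundary. Cancel the common edges. At each vertex of a cycle exactly two of its edges meet, so both or neither must lie to the left of $r$. Each cycle therefore lies entirely on one side of $r$. Omitting the nonexistent edges $d_0$ and $e_m$, we obtain:

(i) $X_i,d_{i-1},B_i,c_i$ lie on the same side of any $A_j$ or $a_j$.

(ii) $Y_i,c_i,A_i,e_i$ lie on the same side of any $B_j$ or $b_j$.

(iii) The members of $Z_i=\{a_i,b_i,d_i,e_i\}$ lie on the same side of any $A_j$, $B_j$ or $c_j$.

By (i) and (ii), $c_i$ lies between $A_i$ and $B_i$. No $Z_j$ lies between $A_i$ and $B_i$, since otherwise $a_j$ would separate $B_i$ from $c_i$, or $b_j$ would separate $c_i$ from $A_i$.

Write $<$ for "to the left of". After a reflection we have $B_1<A_1$. Suppose that $B_i<A_i$ and $i<m$. By (ii) and (iii) we get $B_i<Z_i$, and hence $A_i<Z_i$. Now (i) gives $A_i<B_{i+1}$, and then (ii) gives $Z_i<B_{i+1}$. If $A_{i+1}<B_{i+1}$, then (i) would give $A_{i+1}<Z_i<B_{i+1}$, which we have excluded. By induction,
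$$B_1<c_1<A_1<B_2<c_2<A_2<\dots<A_m.$$

Finally we compare tags, using Lemma 8. The parts of rows 1 and 2 to the left of $A_i$ show that $X_1,\dots,X_i$ and $c_1,\dots,c_i$ have the same tag sum. The parts of rows 3 and 4 to the left of $B_{i+1}$, or the whole rows if $i=m$, show the same for $Y_1,\dots,Y_i$ and $c_1,\dots,c_i$. This holds for all $i$, so $X_i$, $c_i$ and $Y_i$ have the same tag. ∎

**Lemma 10.** *If there is no solution, every packing of $L$ with height less than 5 uses at least $k+k/(48m\nu W)$ strips.*

*Proof.* Round all $y$-coordinates down. The heights are integers, so this gives a packing with four rows in each strip.

Call a sequence of rectangles in a strip a *chain* if each shares a row with its predecessor and lies to its right. A chain has actual width at most $W$. Every actual width exceeds $W/(W+1)$ times the nominal one. So the nominal width of a chain is an integer less than $W+1$. Give each rectangle its nominal width, keep its rows, and let it end at the largest nominal width of a chain ending in it. This is a packing in $[0,W]\times[0,4]$. Hence each strip has nominal area at most $4W$, with equality only for a tiling.

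Suppose a strip has nominal area $4W$ and contains a key. By Lemma 9 there are $v_1,\dots,v_m$ such that its outer rows have actual widths $W+\sum_is(i,v_i)$ and $W-\sum_is(i,v_i)$. Both are at most $W$, so we have a solution, contrary to the assumption.

Thus every strip with a key has nominal area at most $4W-1$. There are $t$ keys, and by Lemma 8 they occupy at least $t/(12m)$ strips. If $k'$ strips are used, then $4Wk'-t/(12m)\ge4Wk$. Since $t=k/\nu$, the claim follows. ∎

**Theorem 7.** *Let $\rho<5/4$ and $\theta<1$ be constants. Unless $\mathrm{FPT}=\mathrm W[1]$, MSP has no deterministic polynomial-time $(\rho,\ O(k^\theta))$-algorithm, even if all heights lie in $\{\frac14,\frac12,\frac34,1\}$. A randomized algorithm with this guarantee and expected polynomial running time would give a randomized fixed-parameter algorithm for Clique.*

*Proof.* Suppose an algorithm with ratio $\rho$ uses at most $k+ck^\theta$ strips. Choose the least $t$ such that $k=t\nu$ satisfies $k^{1-\theta}>48cm\nu W$. If there is a solution, the algorithm returns height at most $4\rho<5$ by Lemma 7. If there is none, it returns height at least 5 by Lemma 10.

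We have $W=m^{O(m)}\nu$. So $L$ has $m^{O(m)}\nu^{O(1)}$ rectangles, where the exponent of $\nu$ depends only on $\theta$. Each width has polynomial encoding length. We can therefore decide whether a solution exists in time $f(m)$ times a fixed polynomial in the input size, for a computable function $f$. With the reduction from Clique, this proves both statements. ∎
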